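\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsthm}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathptmx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\wait}{\operatorname{wait}}
\newcommand{\send}{\operatorname{send}}
\newcommand{\probe}{\operatorname{probe}}
\newcommand{\st}[1]{\langle #1\rangle}
\newcommand{\tO}{\widetilde{O}}

\title{A Universal Sampling Schedule for Prescribed-Time Event-Triggered Control of Matrix-Scaled Networks with a Directed Spanning Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article shows that one fixed sampling schedule drives every network of first-order agents with definite scaling matrices and a directed spanning tree to matrix-scaled consensus at a user-defined time, with bounded inputs. The control law is the standard one, which on directed graphs can diverge under continuous communication and under every synchronous broadcast sequence. The schedule, the triggering thresholds and the gain do not depend on the graph, the number of agents, the state dimension or the scaling matrices. The agents need distinct labels, a common clock and ideal links. The gain is unbounded, and the sampling instants accumulate at the terminal time. Given bounds on the labels and the scalings, the schedule can be made periodic in a transformed time. For a given strongly connected graph, the period is polynomial in these bounds and in the maximal hitting time of the graph. The proof treats the measurement error of a silent agent as a conserved load, which is moved through the network and released in small portions.
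\end{abstract}

\section{Introduction}
Animals moving in groups keep their formation although each of them watches only a few others, and often is not watched in return. Engineered networks have the same one-way structure whenever sensing or transmission ranges differ. Achieving agreement from such local and directed information is a basic problem of cooperative control \cite{survey}.

Many tasks call for agreement only up to a prescribed transformation. In scaled consensus the transformation is a scalar \cite{roy}. In matrix-scaled consensus (MSC) it is a positive or negative definite matrix, not necessarily symmetric \cite{trinhconf,trinh}. Rotations and shears are therefore allowed, and one control law produces clusters and formations of many shapes. The convergence theory of this law in \cite{trinhconf,trinh} concerns undirected graphs. Directed graphs have been treated with a different, adaptive controller \cite{chen}. One can also premultiply each input by an inverse scaling matrix, as in a finite-time variant in \cite{trinh}. This reduces the problem to ordinary consensus, but it changes the conserved quantity, and hence the point of agreement.

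When a task has a deadline, a gain that grows toward the terminal time lets the user fix the settling time \cite{song}. A change of the time variable turns this into an asymptotic problem \cite{yucelen}. Event-triggered control, in turn, lets agents broadcast only when a local test requires it \cite{seyboth}, and the test may be confined to sampling instants \cite{meng}. The two techniques are combined in \cite{kurtoglu}; see \cite{bingol} for a recent review. Our starting point is the work of Sunny and Warier \cite{sunny}, who apply them to MSC. Their design needs an undirected graph. It tunes the gain to the slowest nonzero eigenvalue of the scaled Laplacian, and the sampling period to network-wide bounds.

Such designs keep the sampled loop close to a stable continuous one. On directed graphs there may be no stable loop to follow. A directed ring of $n$ agents with a common rotation angle above $\pi/n$ is unstable, as is known from cyclic pursuit \cite{pavone,ren}. Changing the gain, broadcasting synchronously, or keeping the measurement errors very small does not help (Proposition~\ref{prop}).

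We show that staggering the sampling instants removes this obstruction, and that it can be done without knowing the network. Theorem~\ref{thm1} gives a single schedule under which the standard law reaches MSC at the prescribed time, for all definite scalings and all graphs with a spanning tree. The spanning tree is necessary. An agent only has to look up the instants assigned to its label on a common clock. Theorem~\ref{thm2} gives periodic schedules when bounds on the labels and scalings are known, and a polynomial bound on the number of samples when a strongly connected graph is given. We know of no earlier result that stabilizes this law for all definite scalings on all such graphs, even with a schedule computed from a complete model.

Several known ideas enter the proof. One-at-a-time updates emulate the Gauss--Seidel iteration \cite{bt}, whose residuals move like mass in a divisible sandpile \cite{levine}. One variable is averaged while another is conserved, as in push--pull optimization \cite{pu}. It is also known that asynchronous iterations can converge when synchronous ones diverge \cite{teke}. There an idle node is frozen. Here a silent agent keeps moving, and it can transmit nothing except its current scaled state.

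Section 2 fixes the notation and states the problem. Section 3 contains the triggering protocol, the results and their proofs. Conclusions are drawn in Section 4.

\section{Problem Statement and Preliminaries}
\textit{Notations:} On $\mathbb{R}^d$, $\|\cdot\|$ is the Euclidean norm. For a list of vectors in $\mathbb{R}^d$ it is the largest Euclidean norm of an entry, and linear maps carry the induced norms. A real matrix indexed by agents acts on such lists through its Kronecker product with $I_d$. The all-ones vector is $\mathbf 1$ and the $i$th unit vector is $\chi_i$. Thus $\chi_i v$ is the list with entry $v\in\mathbb{R}^d$ at agent $i$ and zeros elsewhere, and $\mathbf 1v$ has every entry equal to $v$. Sets used as subscripts denote restrictions. A matrix $A$ is definite if $v^TAv$ has the same strict sign, $\sgn(A)$, for all $v\neq0$. We put $|A|=\sgn(A)A$.

\textit{Network graph:} The agents form a finite set $\mathcal V$ of positive integers, called labels. In the loop-free directed graph $\mathcal G$, agent $i$ hears the agents in $\mathcal N_i$. The graph has a spanning tree if some agent's information reaches all others along directed paths. The agents with this property form the \emph{root}, which is strongly connected and hears no other agent. A \emph{ring} is a strongly connected graph with $|\mathcal N_i|=1$ for all $i$.

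Let $P_{ij}=1/|\mathcal N_i|$ for $j\in\mathcal N_i$, let $P_{ii}=1$ if $\mathcal N_i=\emptyset$, and let all other entries vanish. Put $M=I-P$. If $\mathcal G$ has a spanning tree, the Markov chain $P$ has a unique stationary distribution $(\pi_i)$, supported on the root. For strongly connected $\mathcal G$, the maximal hitting time $h(\mathcal G)$ is the largest, over all $i$ and $r$, of the expected first positive time at which the chain started at $i$ visits $r$. The mean return time to $i$ is $1/\pi_i$, so $1/\pi_i\le h(\mathcal G)$.

\begin{lemma}\label{step}
If $v^TYv\ge a\|v\|^2$ for all $v$, then $\|I-sY\|^2\le1-2sa+s^2\|Y\|^2$ for all $s\ge0$.
\end{lemma}
\begin{proof}
Expand $\|v-sYv\|^2$.
\end{proof}

\textit{Problem Statement:} Agent $i$ has a state $x_i\in\mathbb{R}^d$ and a definite scaling matrix $S_i$. Let $\hat x_i$ be its state at its latest broadcast, with $\hat x_i(0)=x_i(0)$. A broadcast delivers $S_i\hat x_i$ without delay, loss or error. The closed loop is
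\begin{equation}\label{law}
\dot x_i=u_i,\qquad u_i(t)=-g(t)\sgn(S_i)\sum_{j\in\mathcal N_i}\bigl(S_i\hat x_i(t)-S_j\hat x_j(t)\bigr),
\end{equation}
with a continuous gain $g>0$ on $[0,T)$. This is the law of \cite{trinhconf} evaluated at the broadcast states, and $g=\beta/(T-t)$ gives the controller of \cite{sunny}. When $\mathcal G$ has a spanning tree, put $\omega_i=\pi_i/\max\{1,|\mathcal N_i|\}$. The sum $\sum_i\omega_i\sgn(S_i)x_i$ is constant whatever the broadcast times. Hence the only value on which the $S_ix_i$ can agree is the virtual consensus point
\begin{equation}\label{xv}
x^v=\Bigl(\sum_i\omega_i|S_i|^{-1}\Bigr)^{-1}\sum_i\omega_i\sgn(S_i)x_i(0).
\end{equation}
On undirected graphs the $\omega_i$ are equal, and this is the point found in \cite{trinhconf}. We seek a gain and a triggering protocol, both independent of the network, such that the inputs stay bounded and $S_ix_i(t)\to x^v$ as $t\to T$.

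\section{Distributed prescribed-time event-triggered control with staggered sampling}
As in \cite{yucelen,sunny}, we absorb the gain into the time variable $\tau=\int_0^tg$ and write a prime for $d/d\tau$. Let $q_i=S_ix_i-x^v$, $\hat q_i=S_i\hat x_i-x^v$, $B_i=\max\{1,|\mathcal N_i|\}\,|S_i|$ and $B=\operatorname{blkdiag}(B_i)$. Then (\ref{law}) and (\ref{xv}) give
\begin{equation}\label{dyn}
q'=-BM\hat q,\qquad \sum_i\pi_iB_i^{-1}q_i=0 .
\end{equation}
We first record why the usual designs fail. Case (i) is the known instability of \cite{pavone,ren}. Here $\|\cdot\|_2$ is the Euclidean norm of the stacked vector.

\begin{proposition}\label{prop}
Consider a ring of $n\ge3$ planar agents in which every $S_i$ is the rotation by $\theta\in(\pi/n,\pi/2)$. There are $\sigma_0>0$ and an initial state for which consensus fails, for every gain, in each of the following cases:
(i) $\hat q=q$ at all times;
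(ii) all agents broadcast at the same instants, finitely many in each bounded $\tau$-interval;
(iii) $\|\hat q-q\|_2\le\sigma_0\|M\hat q\|_2$ at all times.
If $\int_0^Tg=\infty$, the state is unbounded.
\end{proposition}
\begin{proof}
Identify $\mathbb{R}^2$ with $\mathbb{C}$. The normal matrix $A=BM=e^{\mathrm i\theta}M$ has the eigenvalue
$\Lambda=2\sin(\pi/n)\,e^{\mathrm i(\theta+\pi/2-\pi/n)}$, and $\operatorname{Re}\Lambda<0$. Start at a corresponding eigenvector. In case (ii), holding for a time $s$ multiplies the state by $1-s\Lambda$, whose modulus is at least $1+s|\operatorname{Re}\Lambda|$.

Case (iii) contains case (i). Put $z=Mq$. If $\sigma_0\le1/4$, then $\|M\hat q\|_2\le2\|z\|_2$, and hence $\|z'+Az\|_2\le8\sigma_0\|z\|_2$. Let $z_+$ be the orthogonal projection of $z$ on the eigenvectors whose eigenvalues have negative real part, and let $a$ be the least modulus of these real parts. The function $V=\|z_+\|_2^2-\|z-z_+\|_2^2$ starts positive. While it is positive, $V'\ge(2a-32\sigma_0)\|z_+\|_2^2\ge aV$, provided $\sigma_0\le a/32$.
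\end{proof}

We therefore let the measurement error $e_i=\hat x_i-x_i$ grow freely between the sampling instants of agent $i$, and give different agents different instants. A \emph{schedule} is a sequence of triples $(\tau_l,i_l,\sigma_l)$, with $0<\tau_1<\tau_2<\cdots\to\infty$, labels $i_l$ and thresholds $\sigma_l>0$. At time $\tau_l$, agent $i=i_l$ evaluates
\begin{equation}\label{trig}
f_i=\|S_ie_i\|^2-\sigma_l^2\Bigl\|\sum_{j\in\mathcal N_i}(S_i\hat x_i-S_j\hat x_j)\Bigr\|^2
\end{equation}
and broadcasts if and only if $f_i>0$. If no agent has the label $i_l$, nothing happens. The function (\ref{trig}) has the same form as the one in \cite{sunny}. Our main result is the following.

\begin{theorem}\label{thm1}
There is a schedule with the following property. Let $T>0$ and $g(t)=T/(T-t)^2$, so that $\tau=t/(T-t)$. For every finite set of labels, every graph on it with a spanning tree, every dimension $d$, all definite scaling matrices and all initial states, the control law (\ref{law}) with the trigger (\ref{trig}) gives
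\[
\lim_{t\to T}S_ix_i(t)=x^v,\qquad \lim_{t\to T}u_i(t)=0,\qquad i\in\mathcal V .
\]
The inputs are bounded on $[0,T)$, and each compact subinterval of $[0,T)$ contains finitely many broadcasts.
\end{theorem}

A graph without a spanning tree has two disjoint groups of agents that hear only themselves. If these groups start in agreement at different values, they never move. Thus the graph condition cannot be weakened.

For $n\ge2$ and $b\ge1$, let $\mathcal K(n,b)$ be the class of networks, of any dimension, that have a spanning tree, have labels at most $n$, and satisfy $\|S_i\|\le b$ and $v^T|S_i|v\ge\|v\|^2/b$ for all $i$ and $v$.

\begin{theorem}\label{thm2}
(a) There are a schedule with a period $\ell$ and a constant threshold, and a number $D$, all depending only on $n$ and $b$, such that every network in $\mathcal K(n,b)$ satisfies
\begin{equation}\label{rate}
\|q(k\ell)\|\le(1+nb)2^{-k}\|q(0)\|\quad(k\in\mathbb N),\qquad \|q(\tau)\|+\|\hat q(\tau)\|\le D\,2^{-\tau/\ell}\|q(0)\|.
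\end{equation}
On this class, the conclusions of Theorem~\ref{thm1} hold with $g=\beta/(T-t)$ for every $\beta>\ell/\ln2$.

(b) Restrict the class to one strongly connected graph $\mathcal G$ on $\{1,\dots,n\}$, and let the schedule depend on $\mathcal G$. Then $\ell$ and the number of samples per period can be taken to be at most $(nb\,h(\mathcal G))^C$, where $C$ is an absolute constant. If every in-degree equals the corresponding out-degree, then $h(\mathcal G)\le n^3$.
\end{theorem}

The proofs use four further lemmas. Until the proof of Theorem~\ref{thm2}, every sample is broadcast.

\medskip
\textit{Loads and words:} Fix $n$ and $b$, and put
\[
\kappa=nb,\qquad\delta=\kappa^{-3},\qquad E_i=I-\delta B_i,\qquad W=\sum_i\pi_iB_i^{-1}.
\]
We have $\|B_i\|\le\kappa$ and $v^TB_iv\ge\|v\|^2/\kappa$. These bounds and Lemma~\ref{step} give
\begin{equation}\label{bounds}
\|E_i\|\le\rho:=(1-\kappa^{-4})^{1/2},\qquad\|B_i^{-1}\|\le\kappa,\qquad\|W\|\le\kappa,\qquad v^TWv\ge\kappa^{-3}\|v\|^2 .
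\end{equation}
Let $\Theta\ge\kappa$ bound $h(\mathcal G)$ for all strongly connected graphs under consideration, and the expected time for the chain to reach the root in the others. There are finitely many graphs, so such a number exists. For Theorem~\ref{thm2}(b), take $\Theta=nb\,h(\mathcal G)$. The letter $C$ denotes absolute constants, which may change from line to line.

Call $m_i=B_i^{-1}(q_i-\hat q_i)$ the \emph{load} of agent $i$. The state $X=(\hat q,m)$ lies in the subspace
\begin{equation}\label{cons}
\sum_i\pi_i(m_i+B_i^{-1}\hat q_i)=0 .
\end{equation}
It evolves by two linear operations:
\[
\wait(s):\ m\leftarrow m-sM\hat q;\qquad\qquad\send(i):\ \hat q_i\leftarrow\hat q_i+B_im_i,\quad m_i\leftarrow0 .
\]
A send by an absent label is void. If the root is a single agent, its coordinates vanish identically and are omitted. Thus $P_{ii}=0$ for all agents that remain.

A \emph{word} $w$ is a finite sequence of operations, read from left to right. Its \emph{size} $|w|$ is the number of sends plus the total waiting time. Its norm $\|w\|$ on a given network is that of the resulting linear map on (\ref{cons}). A send has norm at most $1+\kappa$, and $\wait(s)$ has norm at most $1+2s$. Therefore
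\begin{equation}\label{crude}
\|w\|\le(4\kappa)^{|w|}.
\end{equation}
A superscript $+$ denotes a value after a word.

Suppose that only agents of $U$ send during a word of duration $s$, and that the chain can reach $\Omega=\mathcal V\setminus U$ from every agent. Then $M_{UU}$ is invertible. Define $q^*$ by $q^*_\Omega=\hat q_\Omega$ and $(Mq^*)_U=0$. It is constant during the word, and its entries are convex combinations of those of $\hat q_\Omega$. The vector $m+B^{-1}\hat q=B^{-1}q$ changes by $-M\int(\hat q-q^*)\,d\tau-sMq^*$, and the integral vanishes on $\Omega$. Solving the rows in $U$ for the integral and substituting in the other rows gives
\begin{equation}\label{balance}
m_\Omega^+=m_\Omega+P_{\Omega U}M_{UU}^{-1}\bigl[m-m^++B^{-1}(\hat q-\hat q^+)\bigr]_U-s(Mq^*)_\Omega .
\end{equation}

\textit{Bursts and settling:} A \emph{burst} of agent $i$ with $s\ge0$ steps is $\send(i)$ followed by $s$ repetitions of the pair $\wait(\delta),\send(i)$. During a burst $(P\hat q)_i$ is constant. The first send sets $\hat q_i-(P\hat q)_i$ equal to $y=B_im_i+(M\hat q)_i$, and each step multiplies this difference by $E_i$. Summing the geometric series, we obtain
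\begin{equation}\label{burst}
\begin{aligned}
\hat q^+&=G_i\hat q+\chi_iE_i^sy,\\
m^+&=F_im-s\delta MG_i\hat q+(P\chi_i)B_i^{-1}\bigl((M\hat q)_i-E_i^sy\bigr),
\end{aligned}
\end{equation}
where $G_i=I-\chi_i\chi_i^TM$ and $F_i=I-M\chi_i\chi_i^T$. Both matrices are nonnegative and independent of the scalings. The first replaces $\hat q_i$ by the average over $\mathcal N_i$. The second passes the load of $i$ to the agents that hear it.

A \emph{sweep} of $U\subseteq\{1,\dots,n\}$ consists of one burst for each label in $U$, in increasing order. The \emph{settling word} $\st U_N$ consists of $N$ sweeps whose bursts have $N$ steps each. Its size is $O(nN^2)$.

\begin{lemma}\label{settle}
For a suitable $C$ and all $N\ge\Theta^C$, the following hold for any set $U$ of agents. They remain true if each sweep also contains bursts of other labels at most $n$ whose sends are void.

(a) Suppose the chain leaves $U$ in expected time at most $\Theta$ from every agent. Then $\st U_N$ multiplies $\Delta=\max\{\|\hat q-q^*\|,\|m_U\|\}$ by at most $e^{-\sqrt N}$.

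(b) On a strongly connected network, $\|\st U_N\|\le(\Theta N)^C$, even if $U=\mathcal V$.
\end{lemma}
\begin{proof}
By (\ref{burst}), each burst is the sum of a triangular map
\[
\begin{bmatrix}G_i&0\\J_i&F_i\end{bmatrix},\qquad\|J_i\|\le2(N+\kappa),
\]
and a remainder of norm at most $2\kappa^2\rho^N$. A void burst is a wait. It has the same form, with identity diagonal blocks and no remainder. Suppose every product of at most $nN$ of the triangular maps has norm at most $D_0=(\Theta N)^C$. Expanding in the remainders shows that the settling word differs from the product of its triangular parts by at most
\begin{equation}\label{rem}
D_0\bigl[(1+2\kappa^2\rho^ND_0)^{nN}-1\bigr]\le(\Theta N)^C\rho^N .
\end{equation}

In case (b), products of the $G_i$ are stochastic. Products of the $F_i$ are nonnegative and fix the row vector $(\pi_i)$, so their row sums are at most $\max_i1/\pi_i\le\Theta$. The lower left block of a product is a sum of at most $nN$ terms of the form $F\cdots FJG\cdots G$. This gives the bound $D_0$ and proves (b).

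In case (a), the pair $((\hat q-q^*)_U,m_U)$ evolves by the same rules, with $M_{UU}$ in place of $M$. We use $G_i$ and $F_i$ for the corresponding matrices on $U$. The vector $\xi=M_{UU}^{-1}\mathbf 1$ of expected exit times satisfies $\mathbf 1\le\xi\le\Theta\mathbf 1$ and
\[
P_{UU}\xi=\xi-\mathbf 1\le(1-1/\Theta)\xi .
\]
Hence $G_i\xi\le\xi$, and a complete sweep maps $\xi$ to at most $(1-1/\Theta)\xi$. A product of $G_i$'s that contains $k$ complete sweeps thus has norm at most $\Theta(1-1/\Theta)^k$. Since $F_i=M_{UU}G_iM_{UU}^{-1}$, the same bound holds for the $F_i$ with an extra factor $2\Theta$. In particular, (\ref{rem}) applies. In each term of the lower left block of the full product, the $F$'s and $G$'s together contain at least $N-1$ complete sweeps. So $\Delta$ is multiplied by at most $(\Theta N)^C[(1-1/\Theta)^{N-1}+\rho^N]$. This is below $e^{-\sqrt N}$ once $N$ exceeds a fixed power of $\Theta$.
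\end{proof}

\textit{Moves:} Let the network be strongly connected, with at least two agents. For $c\in\mathbb{R}^d$, define
\[
Z_ic=(\mathbf 1c,\ \chi_i\mu),\qquad\mu=-Wc/\pi_i .
\]
This is the only state in (\ref{cons}) in which all broadcast values equal $c$ and only agent $i$ has a load. All inputs vanish in this state, although the true states disagree unless $c=0$. A \emph{move} is a pair $(i,w)$ of an agent and a word. Its \emph{multiplier} is the $d\times d$ matrix $\Phi$ such that $w$, applied to $Z_ic$, ends with $\hat q_i=\Phi c$.

\begin{lemma}\label{moves}
Given moves $(i_1,w_1),\dots,(i_L,w_L)$ and $k\in\mathbb N$, there is a word of size at most $(\Theta+L+k+\sum_l|w_l|)^C$ whose norm is at most $\Theta^2\|\Phi_L\cdots\Phi_1\|+2^{-k}$. It depends on the network only through $\mathcal V$, $\kappa$ and $\Theta$.
\end{lemma}
\begin{proof}
Place $\st{\mathcal V\setminus\{i_l\}}_N$ before and after each $w_l$, and concatenate. By Lemma~\ref{settle}(a) and (\ref{cons}), the word $\st{\mathcal V\setminus\{i\}}_N$ differs from the map $X\mapsto Z_i\hat q_i$ by at most $\Theta^Ce^{-\sqrt N}$. If all $2L$ inserted words are replaced by these maps, the product is $X\mapsto Z_{i_L}\Phi_L\cdots\Phi_1\hat q_{i_1}$, and $\|Z_{i_L}\|\le\Theta^2$. By (\ref{crude}), making the replacements one at a time costs at most $\Theta^{C(L+\sum_l|w_l|)}e^{-\sqrt N}$ in total. A polynomially large $N$ brings this below $2^{-k}$.
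\end{proof}

A \emph{family} is a sequence of words $(w_k)$ with $|w_k|$ bounded by a polynomial in $k$. It \emph{annihilates} a class of systems if, for all large $k$, $\|w_k\|\le2^{-k}$ throughout the class. It is \emph{tame} on a class if $\|w_k\|$ is bounded throughout the class by one polynomial in $k$. These polynomials may depend on $n$ and $b$.

\begin{lemma}\label{combine}
Let $\mathcal C_1,\dots,\mathcal C_L$ be classes of systems on which (\ref{crude}) holds. Suppose that for each $l$ some family annihilates $\mathcal C_l$ and is tame on $\mathcal C_1,\dots,\mathcal C_{l-1}$. Then one family annihilates all the classes.
\end{lemma}
\begin{proof}
By induction, let $(v_k)$ annihilate the first $l-1$ classes, and let $(w_k)$ be the family given for $\mathcal C_l$. Follow $v_{2k}$ by $w_{k'}$, where $k'=k+\lceil|v_{2k}|\log_2(4\kappa)\rceil$ is polynomially bounded in $k$. On $\mathcal C_l$ the norm is at most $2^{-k}$, by (\ref{crude}). On the earlier classes it is at most $2^{-2k}$ times a polynomial in $k$.
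\end{proof}

The next lemma is the central step. We build moves that together shift $c$ slightly in the direction of the load, $-Wc$. The unknown matrices $B_i$ cancel when bursts of different lengths are summed.

\begin{lemma}\label{core}
Let $\mathcal V\subseteq\{1,\dots,n\}$ have at least two elements. One family, in which only labels of $\mathcal V$ send, annihilates all strongly connected networks in $\mathcal K(n,b)$ with agent set $\mathcal V$. For each fixed such graph, there is a word of size at most $\Theta^C$ whose norm is at most $1/8$ for all admissible scalings.
\end{lemma}
\begin{proof}
If $\mathcal V=\{i,j\}$, let both agents send every $\delta/2$ time units. Each step multiplies $q_i-q_j$ by $(E_i+E_j)/2$, whose norm is at most $\rho$. After the sends, $m=0$, and (\ref{bounds}) and (\ref{cons}) give $\|X\|\le\kappa^4\|q_i-q_j\|$. Both claims follow. From now on, assume $|\mathcal V|\ge3$.

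Write $\tO(\varepsilon^l)$ for a term of norm at most $(\Theta\ln(1/\varepsilon))^C\varepsilon^l$. If $\|Q\|\le\kappa^{-4}/2$, then (\ref{bounds}) gives $v^T(I+Q)Wv\ge\kappa^{-3}\|v\|^2/2$. For $1\le\gamma\le\Theta^C$, Lemma~\ref{step} therefore yields
\begin{equation}\label{contract}
\|I-\gamma\varepsilon(I+Q)W+\tO(\varepsilon^2)\|\le1-\frac{\varepsilon}{4\kappa^3},\qquad0<\varepsilon\le\varepsilon_0,
\end{equation}
where $1/\varepsilon_0$ is a sufficiently large fixed power of $\Theta$.

\emph{Step 1: graphs other than rings.} For $i\ne r$, let $p(i,r)$ be the probability that the chain started at $i$ returns to $i$ before it visits $r$. With $U=\mathcal V\setminus\{i,r\}$,
\[
p(i,r)=P_{iU}M_{UU}^{-1}P_{Ui}\le1-1/\Theta .
\]
The inequality holds because the expected number $1/(1-p(i,r))$ of visits to $i$ before $r$ is at most $h(\mathcal G)$.

On a ring, $p(i,r)=0$ for all pairs. On any other strongly connected graph, some pair has $p\ge1/(2n)$. Indeed, some agent $j$ hears two agents $a\neq a'$. If the chain from $a$ reaches $j$ before $a'$ with probability at least $1/2$, then $p(j,a')\ge1/(2n)$. The same holds with $a$ and $a'$ exchanged. If neither case occurs, the chain travels from $a$ to $a'$ and back while avoiding $j$ with probability at least $1/4$, so $p(a,j)\ge1/4$.

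Consider the move $(i,w)$ in which $w$ repeats the pair $\st{\{i\}}_N,\st U_N$ a total of $\alpha\ge1$ times and ends with a burst of $i$ with $s$ steps. First let $N\to\infty$. By Lemma~\ref{settle}(a) and (\ref{balance}), each pair keeps all broadcast values at $c$, empties $U$, and multiplies the load of $i$ by $p(i,r)$. The rest of the load collects at the silent agent $r$. The final burst therefore starts with $m_i=p(i,r)^\alpha\mu$, and (\ref{burst}) gives the multiplier
\[
\Phi=I-\varepsilon E_i^sB_iW,\qquad\varepsilon=p(i,r)^\alpha/\pi_i .
\]
For finite $N$, each settling word contributes a relative error of at most $\Theta^Ce^{-\sqrt N}$. By Lemma~\ref{settle}(b), the error in $\Phi$ is then at most
\begin{equation}\label{err}
(\Theta N)^{C\alpha}e^{-\sqrt N}.
\end{equation}

Choose $K\le\Theta^C$ with $\rho^K\le\kappa^{-4}/2$. The \emph{$(i,r)$-round} consists of these moves for $s=0,\dots,K-1$. Since $\sum_{s<K}E_i^sB_i=\delta^{-1}(I-E_i^K)$, the product of its limiting multipliers is
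\[
I-\delta^{-1}\varepsilon(I-E_i^K)W+O(\Theta^C\varepsilon^2).
\]
This product equals $I$ if $\varepsilon=0$, and it obeys (\ref{contract}) if $0<\varepsilon\le\varepsilon_0$.

For a fixed graph that is not a ring, take a pair with $p\ge1/(2n)$ and the least $\alpha$ with $\varepsilon\le\varepsilon_0$. Then $\alpha\le\Theta^C$ and $\varepsilon\ge\varepsilon_0/(2n)$. By (\ref{err}), some $N\le\Theta^C$ makes the norm of the actual product at most $1-\varepsilon/(8\kappa^3)$. Repeating the round $\Theta^C$ times and applying Lemma~\ref{moves} proves the second claim for this graph.

To avoid using the graph, choose $\alpha$ with $\Theta(1-1/\Theta)^\alpha\le\varepsilon_0$, and concatenate the rounds of all ordered pairs. The limiting product is $I$ on every ring. On every other graph its norm is at most $1-\eta$, where $\eta=(2n)^{-\alpha}/(4\kappa^3)$. Take $N=k$. For large $k$, (\ref{err}) puts the actual product within $\min\{\eta/2,1/k\}$ of its limit. Repeat the concatenation $\lceil4/\eta\rceil k$ times, and apply Lemma~\ref{moves} with $2k$ in place of $k$. The resulting family annihilates the networks that are not rings. On rings it is bounded, hence tame.

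\emph{Step 2: rings.} A ring cannot split off a small fraction of the load in this way. Instead, we create a small signal and process it at agents that do not hold the load.

Fix $i\ne j$, and let $\mathcal O=\mathcal V\setminus\{i,j\}$. For small $\varepsilon>0$, take $N=\lceil\Theta^C+25\ln^2(1/\varepsilon)\rceil$, so that $e^{-\sqrt N}\le\varepsilon^5$. Abbreviate the settling words of $\{i\}$, $\{j\}$ and $\mathcal O$ by $\st i$, $\st j$ and $\st{\mathcal O}$. Their durations are $\tO(1)$. Let $\probe(r,s)$ denote $\wait(1/\varepsilon)$ followed by a burst of $r$ with $s\le\Theta^C$ steps. Consider the move $(i,w)$ with
\begin{equation}\label{ringword}
\begin{aligned}
w={}&\send(i),\ \wait(\varepsilon^4),\ \send(j),\\
&\st i,\ \st{\mathcal O},\ \st j,\ \st i,\ \probe(j,s),\\
&\st{\mathcal O},\ \st j,\ \st i,\ \st{\mathcal O},\ \probe(i,0),\ \probe(i,s').
\end{aligned}
\end{equation}
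Start from $Z_ic$ with $\|c\|\le1$, so that $\mu=-|\mathcal V|Wc$. For $1\le l\le4$, say that a state has \emph{level} $l$, \emph{signal} $\varphi$ and \emph{carrier} $a$ if $\|\varphi\|\le\Theta^C$ and
\[
\hat q=\mathbf 1c+\varepsilon^l\varphi+\tO(\varepsilon^{l+1}),\qquad m=\chi_a\mu+\tO(\varepsilon^l).
\]
Downstream means the direction in which broadcasts travel. Two rules describe the effect of (\ref{ringword}).

\emph{Settling a set $U$} preserves the level. Each agent of $U$ takes the signal of the nearest upstream agent outside $U$. A carrier in $U$ is replaced by the nearest downstream agent outside $U$. The statement about signals is Lemma~\ref{settle}(a), because $q^*$ copies values downstream. The statement about the carrier follows from (\ref{balance}): the matrix $P_{\Omega U}M_{UU}^{-1}$ transfers each load to that downstream agent, while $m_U^+$, $\hat q-\hat q^+$ and the term containing $Mq^*$ are $\tO(\varepsilon^l)$.

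\emph{The word $\probe(r,s)$}, if $l\ge2$ and $r$ is not the carrier, preserves the carrier, lowers the level by one, and changes the signal to $-\chi_rE_r^sB_r(M\varphi)_r$. Indeed, after the wait we have $m=\chi_a\mu-\varepsilon^{l-1}M\varphi+\tO(\varepsilon^l)$. Thus (\ref{burst}) applies with $y=-\varepsilon^{l-1}B_r(M\varphi)_r+\tO(\varepsilon^l)$.

After the first line of (\ref{ringword}), we have $m=\tO(\varepsilon^4)$ and
\[
\hat q=\mathbf 1c+\chi_iB_i\mu+\varepsilon^4\chi_jv,\qquad v=P_{ji}B_jB_i\mu .
\]
The next operation is $\send(i)$, which depends on $(\hat q_i,m_i)$ only through $\hat q_i+B_im_i$. We may therefore replace this pair by $(c,\mu+m_i)$. The state then has level $4$, signal $\chi_jv$ and carrier $i$. The table gives the carrier after each of the eight settling words, for the three possible relative positions of $i$ and $j$. An entry $\mathcal O$ stands for an agent of that set.
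\[
\begin{array}{l|cccc|cccc}
&\st i&\st{\mathcal O}&\st j&\st i&\st{\mathcal O}&\st j&\st i&\st{\mathcal O}\\\hline
j\text{ hears }i&j&j&\mathcal O&\mathcal O&i&i&j&j\\
i\text{ hears }j&\mathcal O&j&i&\mathcal O&j&i&\mathcal O&j\\
\text{neither}&\mathcal O&j&\mathcal O&\mathcal O&i&i&\mathcal O&j
\end{array}
\]
In every row, $j$ is not the carrier after the fourth word, and $i$ is not the carrier after the eighth. So the second rule applies to all three probes on every ring, and the final level is $1$.

If $j$ does not hear $i$, then $v=0$ and the signal stays zero. If $j$ hears $i$, the signal is constant on $\mathcal O$. Put $v_1=E_j^sB_jv$. Up to the last settling word, the triple $(\varphi_i,\varphi_j,\varphi_{\mathcal O})$ evolves as follows:
\begin{align*}
&(0,v,0)\xrightarrow{\st i}(0,v,0)\xrightarrow{\st{\mathcal O}}(0,v,v)\xrightarrow{\st j}(0,0,v)\xrightarrow{\st i}(v,0,v)\xrightarrow{\probe(j,s)}(0,v_1,0),\\
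&(0,v_1,0)\xrightarrow{\st{\mathcal O}}(0,v_1,v_1)\xrightarrow{\st j}(0,0,v_1)\xrightarrow{\st i}(v_1,0,v_1)\xrightarrow{\st{\mathcal O}}(v_1,0,0).
\end{align*}
The two probes of $i$ then give $\varphi_i=-B_iv_1$ and finally $\varphi_i=E_i^{s'}B_i^2v_1$. On every ring, the multiplier is therefore
\[
\Phi=I-\varepsilon|\mathcal V|P_{ji}\,E_i^{s'}B_i^2E_j^sB_j^2B_iW+\tO(\varepsilon^2).
\]

The binomial series gives $\sum_{s\ge0}(s+1)E_j^s=(\delta B_j)^{-2}$ and $\sum_{s'\ge0}\binom{s'+2}{2}E_i^{s'}=(\delta B_i)^{-3}$. Since $\|E_i\|,\|E_j\|\le\rho$, there is $K\le\Theta^C$, depending only on $\kappa$, such that
\[
\sum_{s,s'<K}(s+1)\binom{s'+2}{2}E_i^{s'}B_i^2E_j^sB_j^2B_i=\delta^{-5}(I+Q),\qquad\|Q\|\le\kappa^{-4}/2 .
\]
Fix $j=\min\mathcal V$. For every $i\ne j$ and all $s,s'<K$, perform the move (\ref{ringword}) exactly $(s+1)\binom{s'+2}{2}$ times. There are at most $\Theta^C$ moves, and $P_{ji}=1$ for exactly one $i$. The product of the multipliers is thus
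\[
I-|\mathcal V|\delta^{-5}\varepsilon(I+Q)W+\tO(\varepsilon^2).
\]
For $\varepsilon=\varepsilon_0$, it obeys (\ref{contract}) on all rings on $\mathcal V$ at once. Repetition and Lemma~\ref{moves} give the second claim for rings, and also a family that annihilates all of them.

Finally, apply Lemma~\ref{combine} with the rings as the first class and the other strongly connected networks as the second. This proves the first claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
\emph{Step 1: an unknown root.} For $R\subseteq\{1,\dots,n\}$ with $|R|\ge2$, let $\mathcal C_R$ consist of the strongly connected networks in $\mathcal K(n,b)$ with agent set $R$. Let $(w_k)$ be the family of Lemma~\ref{core} for $R$. Define $v_k$ to be $w_{2k}$ followed by $\st R_N$, where $N\ge\Theta^C$ is polynomially bounded in $k$ and satisfies $e^{-\sqrt N}(4\kappa)^{|w_{2k}|}\le1$. By Lemma~\ref{settle}(b), $(v_k)$ still annihilates $\mathcal C_R$.

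Moreover, $(v_k)$ is tame on $\mathcal C_{R'}$ whenever $R'\not\subseteq R$. On such a network only $U=R\cap R'$ sends, and the nonempty set $\Omega=R'\setminus R$ is silent. Start with $\|X\|\le1$. After $w_{2k}$, the quantity $\Delta$ of Lemma~\ref{settle}(a) is at most $2(4\kappa)^{|w_{2k}|}$, so after $v_k$ it is at most $2$. Thus $\|\hat q^+\|\le3$ and $\|m_U^+\|\le2$. Applying (\ref{balance}) to the whole word $v_k$ gives $\|m_\Omega^+\|\le\Theta^C+2|v_k|$, as required.

Now consider any network in $\mathcal K(n,b)$. Its root evolves independently of the other agents, so every word acts as a block triangular map. The root block belongs to some $\mathcal C_R$, or is absent if the root is a single agent. The other diagonal block describes the remaining agents when the root coordinates are zero. Let $\mathcal C_0$ be the class of these last systems; sends by root agents are void in them. The family $\st{\{1,\dots,n\}}_{k^2}$ annihilates $\mathcal C_0$ by Lemma~\ref{settle}(a), and it is tame on every $\mathcal C_R$ by Lemma~\ref{settle}(b).

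List the classes $\mathcal C_R$ in order of nonincreasing $|R|$, and put $\mathcal C_0$ last. No earlier set is contained in a later one, so Lemma~\ref{combine} applies. It gives one word whose diagonal blocks have norm at most $1/2$ throughout $\mathcal K(n,b)$. By (\ref{crude}), its off-diagonal block has a uniform bound $D_1$. Its $k$th power then has norm at most $2^{-k}(1+2kD_1)$. Some power is therefore a word $w$ with $\|w\|\le1/8$ on $\mathcal K(n,b)$. For part (b), take instead the word in the second claim of Lemma~\ref{core}.

\emph{Step 2: the trigger.} Insert a short wait before every send of $w$, so that the sends occur at distinct positive times. Since $\|\wait(s)-I\|\le2s$, (\ref{crude}) allows this to be done with total added time at most $1$ and with $\|w\|\le1/4$ throughout the class. Let $\ell$ be the duration of $w$. Repeat $w$ periodically, and replace each send by the test (\ref{trig}) with threshold $\sigma$.

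If agent $i$ does not broadcast at a test, then $\|B_im_i\|\le2n\sigma\|X\|$. The state then differs from the one produced by a send by at most $2\kappa^2\sigma\|X\|$. Whichever broadcasts are omitted, (\ref{cons}) holds, and $\|X\|$ grows by a factor of at most $(4\kappa)^{|w|}$ within a period. The omissions in one period therefore change the final state by at most $2\kappa^2\sigma|w|(4\kappa)^{2|w|}$ times the initial norm. Choose $\sigma>0$ to make this factor at most $1/4$. Each period then at least halves $\|X\|$. Since $\|X(0)\|=\|q(0)\|$ and $\|q\|\le(1+\kappa)\|X\|$, (\ref{rate}) follows.

For $g=\beta/(T-t)$, we have $\tau=\beta\ln(T/(T-t))$. Hence
\[
\|u_i(t)\|\le2n\,g(t)\|\hat q\|=O\bigl((T-t)^{(\beta\ln2)/\ell-1}\bigr),
\]
which is bounded and tends to zero when $\beta>\ell/\ln2$.

\emph{Step 3: balanced graphs.} Suppose the in-degrees equal the out-degrees, and let $\mathcal E$ be the edge set. Then $\pi_r=|\mathcal N_r|/|\mathcal E|$. The mean return time $1/\pi_r$ is one plus the average, over $a\in\mathcal N_r$, of the expected time from $a$ to $r$. Each of these times is therefore at most $|\mathcal E|$. Adding them along a directed path gives $h(\mathcal G)\le n|\mathcal E|\le n^3$.
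\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
For $\nu\ge2$, let block $\nu$ consist of enough periods of the schedule for $\mathcal K(\nu,\nu)$ to last at least one unit of $\tau$. On this class the block at least halves $\|X\|$, from any state in (\ref{cons}). Let $D_\nu\ge1$ bound both its duration and the growth factor of $\|X\|$ within it on this class. Choose a nondecreasing sequence $\nu_k\to\infty$, with $\nu_1=2$, that grows so slowly that $D_{\nu_k}\le kD_2$. The required schedule is the concatenation of the blocks $\nu_1,\nu_2,\dots$. Every bounded $\tau$-interval contains finitely many of its instants, and the $k$th block ends by time $k^2D_2$.

Fix a network with a spanning tree and definite scalings, and an initial state. The network belongs to $\mathcal K(\nu,\nu)$ for all large $\nu$, and the definition of $X$ does not involve $\nu$. The finitely many earlier blocks keep $X$ bounded, and each later block at least halves its norm. Hence $\|X\|=O(k2^{-k})$ during the $k$th block, with a constant that depends on the network and the initial state. In particular $q\to0$, that is, $S_ix_i(t)\to x^v$ as $t\to T$. Finally, $g=(1+\tau)^2/T$, so during the $k$th block
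\[
\|u_i\|\le2|\mathcal V|\,g\,\|X\|=O(k^52^{-k}).
\]
The inputs are therefore bounded and tend to zero.
\end{proof}

As in \cite{sunny}, exact convergence uses an unbounded gain and sampling instants that accumulate at $T$. Both can be avoided on $\mathcal K(n,b)$ if a tolerance is accepted. With the constant gain $g=k\ell/T$, Theorem~\ref{thm2} gives $\|q\|\le(1+nb)2^{-k}\|q(0)\|$ at time $T$, after finitely many samples. For a given strongly connected balanced graph, a relative error $\epsilon\le1/2$ thus costs at most $(nb)^C\ln(1/\epsilon)$ broadcasts.

The construction is not optimized. The exponent $C$ is large, the thresholds are small, and no polynomial bound is claimed for the graph-independent schedules. The input bound in Theorem~\ref{thm1} depends on the network and may be very large. Delays, noise and clock errors are not covered.

\section{Conclusion}
For first-order agents with definite scaling matrices, distinct labels, a common clock and ideal links, the standard control law can be timed to reach matrix-scaled consensus from all initial states at a prescribed time exactly when the graph has a directed spanning tree. One schedule and one gain serve all such networks, including those that diverge under continuous communication. The timing of broadcasts is thus a means of stabilization, and it requires no model of the network. It remains open how short a graph-independent schedule can be.

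\end{document}
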